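# The extreme value limits of species sampling processes

Claude

*Autonomous unpublished manuscript*

**Abstract** Recent work has bounded the tails of Pitman–Yor processes. We ask whether such random probability measures obey extreme value theory, and answer the question for species sampling processes with arbitrary weights. A purely discrete species sampling process almost surely lies in no max-domain of attraction, whatever its centering distribution. When the process is purely discrete with infinitely many atoms, and its centering is non-atomic and in a max-domain of attraction, we determine what replaces the generalized Pareto limit. First, we find the almost sure set of subsequential limits of the excess distribution. A series test on the weights gives three cases: the limits have a bounded number of atoms, or they mix such laws with the generalized Pareto law, or they include every distribution on its support. Pitman–Yor processes with positive discounts, hierarchical or not, fall in the last case, and every distribution is a subsequential limit of their normalized maxima. Second, we classify all limits in law of the excess distribution by means of stationary processes, and give a necessary and sufficient condition for attraction to each limit with infinitely many atoms.

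**Keywords** Domain of attraction, Partial attraction, Peaks over threshold, Pitman–Yor process, Regular variation, Species sampling process

## 1 Introduction

Extreme value methods rest on one assumption: the excesses over a high threshold, suitably scaled, have a limiting distribution. Before a random probability measure is used as a model for extremes, one would like to know whether its realizations satisfy this assumption.

Available results describe the size of the tail. Doss and Sellke (1982) obtained envelopes for the Dirichlet process, and Palacios et al. (2025) for normalized generalized gamma processes. Gil-Leyva et al. (2026) used transport maps to reach the whole Pitman–Yor family. For a positive discount and a regularly varying centering, they showed that the tail is *M-varying*, meaning that it lies between two regularly varying functions of the same index. They noted that regular variation itself is not guaranteed. They also asked about O-regular variation, hierarchical processes and general species sampling processes.

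Envelopes do not decide whether excesses converge. In this paper we study the excess distribution directly, with no regularity condition on the weights, and find both its almost sure limit set and all of its possible limits in law.

### 1.1 Background on species sampling processes

A species sampling process on $\mathbb R$ with centering $P_0$ is a random probability measure

$$P=p_0P_0+\sum_{j\ge1}p_j\delta_{\xi_j},\qquad \xi_j\overset{\rm iid}{\sim}P_0,\tag{1.1}$$

whose weights have an arbitrary law and are independent of the atoms (Pitman 1996). We label the weights so that $p_1\ge p_2\ge\cdots$. The class contains the stick-breaking processes with i.i.d. atoms, the normalized subordinators, and their hierarchical versions. Write $\bar G=1-G$ and $\bar G_0$ for the tail functions of $P$ and $P_0$, and $x^*$ for the right endpoint of $P_0$.

Given a scaling function $a(u)>0$, the excess distribution of $P$ over $u$ is defined by

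$$P^u(x,\infty)=\bar G\{u+a(u)x\}/\bar G(u),\qquad x\ge0,$$

and $P_0^u$ is defined in the same way. Let $H_\gamma$ be the generalized Pareto law, with tail $(1+\gamma x)_+^{-1/\gamma}$ and support $E_\gamma\subset[0,\infty)$. Unless stated otherwise, we assume the following.

**(A1)** Almost surely, $p_0=0$ and $p_j>0$ for all $j\ge1$.

**(A2)** $P_0$ is non-atomic, and $P_0^u\to H_\gamma$ weakly as $u\uparrow x^*$, for some $\gamma\in\mathbb R$.

The convergence in (A2) holds for some $a(u)$ exactly when $P_0$ is in a max-domain of attraction (Balkema and de Haan 1974; Pickands 1975). We always use that scaling.

### 1.2 Preview of the main results

Let $P\sim\mathrm{PYP}(\sigma,\theta,P_0)$ be a Pitman–Yor process with discount $0<\sigma<1$ and Pareto centering. On average its excesses are exactly Pareto, because $\mathrm E(P^u)=P_0^u$. For almost every realization, however, the following statements hold.

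- The tail is not regularly varying, O-regularly varying or subexponential.
- Every distribution on $[0,\infty)$ is the limit of $P^u$ along some sequence of thresholds.
- Every distribution on $\mathbb R$ is the limit of normalized sample maxima along some sequence of sample sizes.

No other choice of weights satisfying (A1) restores a limit. Theorem 1 shows that the possible behaviours are organized by a number $R\in\{1,2,\dots,\infty\}$ computed from the weights.

Although $P^u$ does not converge for a fixed realization, it converges in law, to $\mathrm{PYP}(\sigma,0,H_\gamma)$. Theorem 2 lists all limits in law that arise under (A1) and (A2). It is a Pickands–Balkema–de Haan theorem for species sampling processes.

### 1.3 On earlier work

On the scale of $\bar G_0$, the tail of $P$ is a process with exchangeable increments. The local growth of such processes is studied by Kallenberg (2005) and by Angtuncio Hernández and Uribe Bravo (2019). Li et al. (2019) study tail indices of Bayesian mixtures. Pitman and Yakubovich (2017) study sample extremes in a different model, where the atoms are the integers in stick-breaking order.

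The closest precedents for Theorem 1 concern sums of i.i.d. variables. Kesten (1971) proved that, when the mean is infinite, the ratio of a term to the sum of its predecessors is unbounded. Following Maller and Resnick (1984), Pruitt (1987) showed that the lower limit of the ratio of the maximum to the sum is $1/r$. Here $r$ is the largest integer for which the $r$th powers of the dyadic hazard rates have a divergent sum. Mori (1976) and Kesten and Maller (1995) found related tests for trimmed strong laws. Our $R$ is modelled on Pruitt's integer, with a normalization that also covers the trimmed-sum regime. Theorem 1 treats arbitrary weights and identifies the whole set of limiting measures, including the fact that $R=\infty$ forces it to contain every law. Distributions partially attracted to every possible limit were constructed by Doeblin (1940) for sums and by Green (1976) for maxima.

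For limits in law, the role of stable jumps is classical for i.i.d. sums and subordinators (Darling 1952; Kevei and Mason 2014). So is the appearance of Cox processes under thinning (Kallenberg 1975). Under regularity conditions, weights invariant under multiplication by i.i.d. positive factors are mixtures of normalized stable jumps (Ruzmaikina and Aizenman 2005; Arguin 2007). Thresholding uses the factors 0 and 1, and has many more invariant laws. To find them we average over scales, as is done in fractal geometry (Furstenberg 2008).

### 1.4 Outline

Section 2 introduces two descriptions of the weights. Section 3 states the main results, Section 4 applies them, and Section 5 concludes. All proofs are in the Appendix.

## 2 Representations of the excess distribution

### 2.1 The uniform scale and the rank of the weights

Write $\xi_j=q_0(U_j)$, where the $U_j$ are i.i.d. uniform on $(0,1)$ and $q_0(v)=\inf\{x:\bar G_0(x)\le v\}$. For $0<t\le1$ set

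$$S(t)=\sum_{j:\,U_j<t}p_j,\qquad M_t=\frac1{S(t)}\sum_{j:\,U_j<t}p_j\,\delta_{U_j/t}.\tag{2.1}$$

With $t=\bar G_0(u)$ we have $\bar G(u)=S(t)$, and $P^u$ is the image of $M_t$ under $v\mapsto\{q_0(tv)-u\}/a(u)$.

Define

$$h(x)=\sum_{j\ge1}\min(1,p_j/x),\qquad d(x)=\sum_{j:\,p_j\le x}p_j.$$

Given the weights, the expected number of distinct values in $n$ draws from $P$ lies between $h(1/n)/2$ and $h(1/n)$. The function $h$ is nonincreasing, $xh(x)$ is nondecreasing, and $h(0+)=\infty$. For $k\ge0$ put

$$N_k=\#\{j:2^{-k-1}<p_j\le2^{-k}\},\quad h_k=h(2^{-k}),\quad \beta_k=\frac{N_k}{h_k},\quad \kappa_k=\frac{2^kd(2^{-k})}{h_k}.$$

Then $\beta_k\le2$ and $0<\kappa_k\le1$. The *rank* of the weights is

$$R=\sup\Big\{r\in\mathbb N:\ \sum_k\beta_k^r=\infty\Big\}.\tag{2.2}$$

We also record which proportions between weights occur often. Let $\Delta_r=\{w_1\ge\dots\ge w_r>0:\sum_iw_i=1\}$. For a set $J$ of $r$ indices, let $p_J=\sum_{j\in J}p_j$ and $w(J)=(p_j/p_J)_{j\in J}\in\Delta_r$. For $V\subset\Delta_r$ define

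$$\Sigma_r(V)=\sum_{J:\ |J|=r,\ w(J)\in V}h(p_J)^{-r}.$$

Let $\mathcal W_r$ be the set of $w\in\Delta_r$ such that $\Sigma_r(V)=\infty$ for every neighbourhood $V$ of $w$.

**Proposition 1 (Rank)** *For any weights satisfying (A1):*

*(a) If $\beta_k\to0$, and in particular if $R<\infty$, then $\kappa_k$ has a limit $\kappa\in\{0,1\}$, and $h_{k+1}/h_k\to2^\kappa$.*

*(b) $\sum_k\beta_k=\infty$, so $R\ge1$.*

*(c) $\mathcal W_r$ is nonempty if and only if $r\le R$. In that case it contains a point with $w_1\le2/r$.*

### 2.2 Thinning and profiles

A threshold with $\bar G_0(u)=t$ retains each weight independently with probability $t$. Let $I_1<I_2<\cdots$ be the retained indices and put $w^t_i=p_{I_i}/S(t)$. We view $w^t$ as a point of the compact space $\mathcal K=\{w_1\ge w_2\ge\dots\ge0:\sum_iw_i\le1\}$, with the product topology.

**Proposition 2 (Reduction to the weights)** *Under (A1) and (A2), $P^u$ converges in law as $u\uparrow x^*$ if and only if $w^t$ converges in law to some $W$ as $t\to0$. The limit of $P^u$ is then $\sum_iW_i\delta_{Z_i}+(1-\sum_iW_i)H_\gamma$, where the $Z_i$ are i.i.d. $H_\gamma$ and independent of $W$.*

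A *profile* is a function $\Lambda(a,b)\in[0,\infty]$, defined for real $a<b$, such that $\Lambda(a,c)=\Lambda(a,b)+\Lambda(b,c)$. It is *finite* if it never takes the value $\infty$. We identify profiles that agree almost everywhere. When a version is needed we use $\Lambda(a+,b+)$, which is again additive. Convergence $\Lambda_n\to\Lambda$ means that $e^{-\Lambda_n}\to e^{-\Lambda}$ in $L^1$ on bounded sets. A random profile is *stationary* if its law is invariant under every shift $\Lambda\mapsto\Lambda(s+\cdot,s+\cdot)$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, independent of $\Lambda$. Define the sequence $\rho(\Lambda)$ by

$$\rho_1=1,\qquad\rho_i=\exp\{-\Lambda(\log\Gamma_1,\log\Gamma_i)\},\quad i\ge2.$$

Call $\Lambda$ *summable* if $\sum_i\rho_i<\infty$ almost surely. In that case put

$$W_i(\Lambda)=\frac{\rho_i}{\sum_l\rho_l},\qquad Q_\Lambda=\sum_iW_i(\Lambda)\,\delta_{Z_i},\tag{2.3}$$

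where the $Z_i$ are i.i.d. $H_\gamma$ and independent of everything else. The profile $\Lambda(a,b)=(b-a)/\sigma$, with $0<\sigma<1$, gives weights proportional to $\Gamma_i^{-1/\sigma}$. Hence it gives $Q_\Lambda\sim\mathrm{PYP}(\sigma,0,H_\gamma)$ (Pitman and Yor 1997).

The weights of $P$ have two profiles at level $t$. With $p(y)=p_{\lceil y\rceil}$ and $T(y)=\int_y^\infty p(z)\,dz$, they are

$$\Lambda_t(a,b)=\log\frac{p(e^a/t)}{p(e^b/t)},\qquad\Theta_t(a,b)=\log\frac{T(e^a/t)}{T(e^b/t)}.\tag{2.4}$$

**Proposition 3 (Thinning limits)** *Let $t_n\to0$. For each $n$ take non-random weights satisfying (A1), and suppose that their profiles at level $t_n$ converge to $\Lambda$ and $\Theta$.*

*(a) The sequence $(w_i^{t_n}/w_1^{t_n})_{i\ge1}$ converges in law to $\rho(\Lambda)$.*

*(b) If $\Theta=0$, then $w_1^{t_n}\to0$ in probability.*

*(c) If $\Theta(a,\infty):=\lim_{b\to\infty}\Theta(a,b)=\infty$ for every $a$, then $\Lambda$ is summable and $w^{t_n}\to W(\Lambda)$ in law.*

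## 3 Statement of main results

### 3.1 Almost sure limits

Let $\mathcal L(P)$ be the set of probability measures on $[0,\infty)$ that are weak limits of $P^{u_n}$ for some sequence $u_n\uparrow x^*$. The sequence may depend on the realization. Classical extreme value theory corresponds to $\mathcal L(P)=\{H_\gamma\}$. Put

$$\mathcal A=\Big\{\sum_{i=1}^rw_i\delta_{z_i}:\ 1\le r\le R,\ w\in\mathcal W_r,\ z_1,\dots,z_r\in E_\gamma\Big\}.$$

**Theorem 1 (The almost sure limit set)** *Assume (A1) and (A2). Given the weights, the following holds with probability one.*

*(i) If $R=\infty$, then $\mathcal L(P)$ is the set of all probability measures on $E_\gamma$.*

*(ii) If $R<\infty$ and $\kappa=0$, then $\mathcal L(P)=\mathcal A$.*

*(iii) If $R<\infty$ and $\kappa=1$, then $\mathcal L(P)=\{cH_\gamma+(1-c)A:\ 0\le c\le1,\ A\in\mathcal A\}$.*

By Proposition 1 these cases are exhaustive, and a finite $R$ is the largest number of atoms that a limit can have. Since $R\ge1$, every point mass on $E_\gamma$ is always a limit. The mechanism behind this needs no assumption on the centering.

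**Corollary 1 (No domain of attraction)** *Let $P$ be any process of the form (1.1), without assuming (A1) or (A2). Almost surely, $P$ lies in a max-domain of attraction if and only if $p_0>0$ and $P_0$ lies in one. If (A1) holds and $x^*=\infty$, then*

$$\limsup_{x\to\infty}\frac{\bar G(x-)}{\bar G(x)}=\infty\quad\text{a.s.}\tag{3.1}$$

*In that case $\bar G$ is neither O-regularly varying nor long-tailed, and hence not subexponential.*

The M-variation proved by Gil-Leyva et al. (2026) therefore cannot be upgraded to regular variation, and it never comes with O-regular variation.

There is also a consequence for inference. Suppose that Hill's estimator converges in probability to a positive constant along an intermediate sequence with $k_{n+1}/k_n\to1$. Then the sampled tail is regularly varying (Mason 1982; de Haan and Ferreira 2006, Theorem 3.2.4). So under (A1) this convergence fails for samples from almost every realization of $P$.

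Let $K_n$ be the number of distinct values in $n$ draws from $P$.

**Corollary 2 (Universality)** *Assume (A1) and (A2). Almost surely, $R=\infty$ unless $\log K_n/\log n$ converges to $0$ or to $1$. Almost surely on $\{R=\infty\}$, for every distribution function $F$ on $\mathbb R$ there are $n_l\to\infty$, $a_l>0$ and $b_l$ such that $G^{n_l}(a_l\,\cdot+b_l)\to F$ weakly.*

Extremal dependence behaves in the same way.

**Corollary 3 (Angular measures)** *Let $P$ be a species sampling process on $\mathbb R^m$ satisfying (A1). Suppose that $\|\xi_1\|$ is non-atomic and unbounded, and that the law of $\xi_1/\|\xi_1\|$ given $\|\xi_1\|>u$ converges to $\Psi$ as $u\to\infty$. Almost surely on $\{R=\infty\}$, every probability measure on the support of $\Psi$ is a subsequential limit of $P(x/\|x\|\in\cdot\mid\|x\|>u)$.*

### 3.2 Limits in law

**Theorem 2 (The limit types)** *Fix $P_0$ satisfying (A2). As the law of the weights ranges over all laws satisfying (A1), the possible limits in law of $P^u$, as $u\uparrow x^*$, are exactly the following. With some probability $c\in[0,1]$ the limit is the non-random measure $H_\gamma$. With probability $1-c$ it is $Q_\Lambda$, where $\Lambda$ is a stationary summable random profile.*

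In particular, a realization of a limit in law never has both atoms and a continuous part, in contrast with Theorem 1(iii).

A limit has infinitely many atoms almost surely exactly when $c=0$ and $\Lambda$ is almost surely finite. For these limits we can describe the domain of attraction.

**Theorem 3 (Domains of attraction)** *Assume (A1) and (A2), and let $\Lambda$ be a stationary, summable, almost surely finite random profile. Then $P^u\to Q_\Lambda$ in law if and only if both of the following hold:*

*(i) $\Lambda_t\to\Lambda$ in law as $t\to0$;*

*(ii) the variables $(np_n)^{-1}\sum_{j>n}p_j$, $n\ge1$, are tight.*

*The law of $Q_\Lambda$ determines that of $\Lambda$. For the limit $\mathrm{PYP}(\sigma,0,H_\gamma)$ with $0<\sigma<1$, condition (i) says that $p_{\lceil ny\rceil}/p_n\to y^{-1/\sigma}$ in probability for every $y>0$.*

## 4 Illustrations

Throughout this section $P_0$ satisfies (A2).

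### 4.1 Standard priors and posteriors

*Example 1 (Pitman–Yor process)* Let $0<\sigma<1$ and $\theta>-\sigma$. Then $K_n/n^\sigma$ and $j^{1/\sigma}p_j$ have positive finite limits almost surely (Pitman 2006, Theorem 3.8 and Lemma 3.11). Hence $R=\infty$ by Corollary 2, and $P^u\to\mathrm{PYP}(\sigma,0,H_\gamma)$ in law by Theorem 3. Above the sample maximum, a posterior draw is a multiple of a Pitman–Yor process with the same discount and centering (Gil-Leyva et al. 2026, Section 3.2). Both conclusions therefore hold a posteriori, for every finite sample.

*Example 2 (Dirichlet process)* The weights are the normalized points of a Poisson process with intensity $\theta x^{-1}e^{-x}dx$. Almost surely $N_k=O(\log k)$ and $h_k\sim\theta k\log2$. Thus $R=1$ and $\kappa=0$, and $\mathcal L(P)$ consists of the point masses on $E_\gamma$.

*Example 3 (Hierarchical processes)* Let $P'\sim\mathrm{PYP}(\sigma',\theta',P_0)$ and $P\mid P'\sim\mathrm{PYP}(\sigma,\theta,P')$. Then $P$ is a species sampling process with centering $P_0$ that satisfies (A1).

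Suppose that $\sigma,\sigma'>0$. The count $K_n$ is the composition of the counts of the two levels, so $K_n/n^{\sigma\sigma'}$ has a positive finite limit. As in Example 1, Theorem 1(i) applies and $P^u\to\mathrm{PYP}(\sigma\sigma',0,H_\gamma)$ in law.

Suppose instead that $\sigma=0$, as in the hierarchical Dirichlet process. Step 3 in the proof of Theorem 1 shows that for Dirichlet weights the largest mass of $M_t$ tends to one almost surely. Now $P^u$ is an image of that measure at level $t=P'(u,\infty)$, so every limit is a point mass. By Theorem 1, $\mathcal L(P)$ is the set of all point masses on $E_\gamma$.

### 4.2 Other ranks and other limit types

*Example 4 (Every rank occurs)* Take $p_j\propto j^{-1}\exp\{-(\log j)^s\}$ with $s>0$. Comparison with integrals gives the following.

| Range | Order of $\beta_k$ | $R$ | Case of Theorem 1 |
|---|---|---|---|
| $s<1$ | $k^{s-1}$ | $\lfloor1/(1-s)\rfloor$ | (iii) |
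| $s=1$ | $1$ | $\infty$ | (i) |
| $s>1$ | $k^{1/s-1}$ | $\lfloor s/(s-1)\rfloor$ | (ii) |

*Example 5 (A log-series limit)* Let $L>0$ and let $V$ be uniform on $(0,1)$. Put $\Lambda(a,b)=\infty$ if $(a,b]$ meets $L(\mathbb Z+V)$, and $\Lambda(a,b)=0$ otherwise. Then $Q_\Lambda$ is uniform on $N$ generalized Pareto points, where

$$\mathbb P(N=n)=\frac1L\int_0^\infty e^{-ye^L}\frac{\{y(e^L-1)\}^n}{n!}\frac{dy}y=\frac{(1-e^{-L})^n}{nL}.$$

This is Fisher's log-series law.

## 5 Closing remarks

Under (A1), a centering in a max-domain of attraction determines the mean of the excess distribution, but no choice of weights makes that distribution settle down. In a model of this kind the generalized Pareto approximation has to be replaced by a random one. Theorem 2 lists the candidates. Within the class (1.1), the classical approximation can be recovered only by giving positive mass to the centering itself.

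Two limitations remain. Theorem 3 does not describe attraction to limits that, with positive probability, equal $H_\gamma$ or have finitely many atoms. Also, our results concern $P$ itself and not kernel mixtures over $P$.

## Appendix

In Lemmas 1 and 2, and in the proofs of Proposition 1, Theorem 1 and its corollaries, we condition on the weights. Constants $C$ may change from line to line. We use freely that $h(x)\le h(\eta x)\le h(x)/\eta$ for $0<\eta\le1$.

### Appendix A. Auxiliary lemmata

For a finite set $J$, let $S^J(t)$ be the sum $S(t)$ with the indices in $J$ omitted.

**Lemma 1** *For $0\le t\le1$ and $x>0$,*

$$\mathbb P\{S^J(t)>x\}\le t\,h(x),\qquad\mathbb P\{S^J(t)\le x\}\le e^{1+|J|/2}\,e^{-th(x)/2}.$$

*Proof* The first probability is at most $\mathrm E\min\{1,S^J(t)/x\}\le th(x)$. The second is at most

$$e\,\mathrm Ee^{-S^J(t)/x}=e\prod_{j\notin J}\{1-t(1-e^{-p_j/x})\}\le e\exp[-t\{h(x)-|J|\}/2],$$

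because $1-e^{-y}\ge\min(1,y)/2$. □

Put $\zeta_k=4^kh_k^{-1}\sum_{p_j\le2^{-k}}p_j^2$. Since $h_{k+i}\le2^ih_k$,

$$\zeta_k\le\sum_{i\ge0}4^{-i}\frac{N_{k+i}}{h_k}\le\sum_{i\ge0}2^{-i}\beta_{k+i}.\tag{A.1}$$

**Lemma 2** *Suppose that $\sum_k\beta_k^q<\infty$ for an integer $q\ge1$. Let $0<\delta<1$ and $\varepsilon=\delta/(2q)$. Let $S_k(t)$ be the part of $S(t)$ due to the weights $p_j\le\varepsilon2^{-k}$. Almost surely, for all large $k$ and all $t\in(0,1]$ with $S(t)\le2^{-k}$:*

*(a) $|S_k(t)-t\,d(\varepsilon2^{-k})|\le2\delta2^{-k}$;*

*(b) if $\kappa_k\to0$, then also $t\,d(2^{-k})\le\delta2^{-k}$.*

*Proof* (a) Consider a sum of independent centered variables, each bounded in absolute value by $b$, with total variance at most $V$. By Bennett's inequality, its absolute value exceeds $y$ with probability at most $2\{eV/(by)\}^{y/b}$.

Let $s_l=\min(1,l\delta/h_k)$. The variable $S_k(s_l)$ has mean $s_ld(\varepsilon2^{-k})$ and variance at most $l\delta4^{-k}\zeta_k$. Taking $b=\varepsilon2^{-k}$ and $y=\delta2^{-k}$ gives

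$$\mathbb P\{|S_k(s_l)-s_ld(\varepsilon2^{-k})|>\delta2^{-k}\}\le2(el\zeta_k/\varepsilon)^{2q}.$$

For $l\ge1$ with $s_{l-1}<1$, let $B_{k,l}$ be the intersection of this event with $\{S(s_{l-1})\le2^{-k}\}$. By the Cauchy–Schwarz inequality and Lemma 1,

$$\sum_l\mathbb P(B_{k,l})\le C\zeta_k^q\sum_{l\ge1}l^qe^{-(l-1)\delta/4}\le C\zeta_k^q.$$

This is summable in $k$, by (A.1) and Minkowski's inequality. So for large $k$ no $B_{k,l}$ occurs.

If $t\in(s_{l-1},s_l]$ and $S(t)\le2^{-k}$, the deviations at $s_{l-1}$ and $s_l$ are therefore at most $\delta2^{-k}$. Between these points the mean grows by at most $\delta d(2^{-k})/h_k\le\delta2^{-k}$. Monotonicity of $S_k$ gives (a).

(b) We have $h_{k+1}\le(1+\kappa_k)h_k\le3h_k/2$ for large $k$. For such $k$,

$$\kappa_k\le\sum_{i\ge0}2^{-i}\frac{N_{k+i}}{h_k}\le\sum_{i\ge0}(3/4)^i\beta_{k+i},$$

so $\sum_k\kappa_k^q<\infty$. If (b) fails at $k$, then $s=\delta/(h_k\kappa_k)$ satisfies $s<1$ and $S(s)\le2^{-k}$. By Lemma 1 this has probability at most $e^{1-\delta/(2\kappa_k)}\le C\kappa_k^q$. The Borel–Cantelli lemma applies. □

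**Lemma 3** *The space of profiles is compact and metrizable, and each profile is continuous almost everywhere. If $\Lambda_n\to\Lambda$ and $(a_n,b_n)$ tends to a continuity point $(a,b)$ of $\Lambda$, then $\Lambda_n(a_n,b_n)\to\Lambda(a,b)$ in $[0,\infty]$.*

*Proof* On a small square of half-width $s$ around $(a,b)$, a profile lies between $\Lambda(a+s,b-s)$ and $\Lambda(a-s,b+s)$. So it is continuous at $(a,b)$ whenever the monotone function $s\mapsto\Lambda(a-s,b+s)$ is continuous at $0$. Each line of slope $-1$ thus carries only countably many discontinuities, which gives continuity almost everywhere.

The topology is metrizable by its definition. Given a sequence of profiles, take a subsequence that converges at all rational pairs. Let $\Lambda$ be a pointwise cluster point of that subsequence; it is again additive. Sandwiching between rational pairs shows that the subsequence converges at every continuity point of $\Lambda$. This proves compactness.

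The last claim follows from the same sandwich, applied along subsequences that converge almost everywhere. □

**Lemma 4** *Let $\Lambda$ and $\Lambda'$ be random profiles, with $\Lambda$ summable and almost surely finite. If $\rho(\Lambda)$ and $\rho(\Lambda')$ have the same law, then so do $\Lambda$ and $\Lambda'$.*

*Proof* If a profile is infinite on some bounded interval, then with positive probability some $\rho_i$ vanishes. Hence $\Lambda'$ is also almost surely finite, and it is summable. It suffices to recover the law of such a profile from the law of $\rho$.

Write $\Lambda(a,b)=f(b)-f(a)$ with $f(0)=0$. Since $\rho_i\to0$, we have $f(\infty)=\infty$. Given $\Lambda$, the points $Y_i=f(\log\Gamma_i)$ form a Poisson process. Its intensity $\mu$ is the image of Lebesgue measure on $(0,\infty)$ under $f\circ\log$. The function $x\mapsto\mu(-\infty,x]$ is finite and increases from $0$ to $\infty$, and its generalized inverse equals $f\circ\log$ almost everywhere. Thus any translate of $\mu$ determines $\Lambda$. Also, $\rho$ determines the points $Y_i$ up to a common translation.

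Put $\mu_x=\mu(x+\cdot)$ and $\chi(\mu)=e^{-\mu(-\infty,0]/2}-e^{-\mu(-\infty,1]/2}$. Then $\chi\ge0$ and $\int\chi(\mu_x)\,dx=1$. So

$$\mathbb Q(\cdot)=\mathrm E\int\chi(\mu_x)\mathbb 1\{\mu_x\in\cdot\}\,dx$$

is the law of a random translate of $\mu$.

Let $g$ be continuous with compact support and $0\le g\le1/2$. Put $g_l=g+\frac12\mathbb 1_{(-\infty,l]}$ for $l=0,1$. The Poisson product formula and Tonelli's theorem give

$$\int e^{-\nu(g)}\,\mathbb Q(d\nu)=\mathrm E\int\Big[\prod_i\{1-g_0(Y_i-x)\}-\prod_i\{1-g_1(Y_i-x)\}\Big]dx.$$

The inner integral is unchanged when the $Y_i$ are translated, so it is a function of $\rho$. Hence the law of $\rho$ determines the Laplace functional of $\mathbb Q$ at these $g$, and by analyticity at all their positive multiples. It therefore determines $\mathbb Q$, and with it the law of $\Lambda$. □

### Appendix B. Proofs on the rank and on thinning

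#### Proof of Proposition 1

(a) Write $h_k=\bar N_k+b_k$, where $\bar N_k=\#\{j:p_j>2^{-k}\}$ and $b_k=2^kd(2^{-k})$. Then $\bar N_{k+1}=\bar N_k+N_k$ and $2(b_k-N_k)\le b_{k+1}\le2b_k$. Hence

$$\frac{h_{k+1}}{h_k}=1+\kappa_k+o(1),\qquad\kappa_{k+1}=\frac{2\kappa_k}{1+\kappa_k}+o(1).$$

Suppose that $\limsup_k\kappa_k>0$, and take $0<\eta<1/2$ smaller than this upper limit. The map $x\mapsto2x/(1+x)$ is increasing, and on $[\eta,1-\eta]$ it exceeds $x$ by at least a positive constant. Start from a large $k$ with $\kappa_k\ge\eta$. The sequence then rises by at least a fixed amount at each step until it exceeds $1-\eta$, and it stays above $1-\eta$ afterwards. Thus $\kappa_k\to1$. The limit of $h_{k+1}/h_k$ follows from the display.

(b) Suppose that $\sum_k\beta_k<\infty$, so that (a) applies. If $\kappa=0$, then $\sum N_k/\bar N_k<\infty$ over large $k$, which contradicts $\bar N_k\to\infty$. If $\kappa=1$, then $\sum_kN_k/b_k<\infty$. But $N_k/b_k\ge1-d(2^{-k-1})/d(2^{-k})$, and $d(2^{-k})$ decreases to zero through positive values. This is again a contradiction.

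(c) Let $V=\{w\in\Delta_r:w_r\ge2^{-m}\}$. If $w(J)\in V$ and $2^{-k-1}<p_J\le2^{-k}$, then every weight in $J$ is counted in one of $N_k,\dots,N_{k+m}$. Therefore

$$\Sigma_r(V)\le\sum_k(N_k+\dots+N_{k+m})^rh_k^{-r}\le C\sum_k\beta_k^r.$$

As $m$ is arbitrary, $\mathcal W_r$ is empty for $r>R$.

Now let $r\le R$ and consider the compact set $V=\{w\in\Delta_r:w_1\le2w_r\}$. Counting the sets $J$ that lie within one dyadic class gives

$$\Sigma_r(V)\ge\sum_k\binom{N_k}r(2h_k)^{-r}\ge(2r)^{-r}\sum_{k:\,N_k\ge r}\beta_k^r.$$

For $r=1$ no nonzero term is omitted. For $r\ge2$ the omitted terms are summable, because the $i$th nonempty class has $h_k\ge i/2$. So $\Sigma_r(V)=\infty$. By compactness $V$ meets $\mathcal W_r$, and every point of $V$ has $w_1\le2/r$. □

#### Proof of Proposition 2

For $w\in\mathcal K$ and a probability measure $H$, let $Q(w,H)=\sum_iw_i\delta_{Z_i}+(1-\sum_iw_i)H$, with $Z_i$ i.i.d. $H$. Given the retained indices, the scaled excesses of the retained atoms are i.i.d. $P_0^u$. So $P^u$ has the law of $Q(w^t,P_0^u)$ with $t=\bar G_0(u)$. Since $P_0$ is non-atomic, $t$ takes every value in $(0,1)$.

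For bounded continuous $g$,

$$Q(w,H)(g)=H(g)+\sum_iw_i\{g(Z_i)-H(g)\},$$

and the terms with $i>m$ have total variance at most $\|g\|_\infty^2/m$. Hence the law of $Q(w,H)$ is jointly continuous in $(w,H)$. This proves sufficiency and the form of the limit.

Conversely, $w$ is the ranked sequence of atom sizes of $Q(w,H_\gamma)$. So if $P^u$ converges in law, all subsequential limit laws of $w^t$ on the compact space $\mathcal K$ coincide. □

#### Proof of Proposition 3

Write $t=t_n$.

(a) The gaps between retained indices are i.i.d. geometric, so we may couple them in such a way that $tI_i\to\Gamma_i$ for every $i$. We have $p_{I_i}/p_{I_1}=\exp\{-\Lambda_t(\log tI_1,\log tI_i)\}$. The pair $(\log\Gamma_1,\log\Gamma_i)$ has a density, so Lemma 3 gives (a).

(b) Put $D(y)=T(y)/\{yp(y)\}$. For an integer $m\geq1$, the retained mass with indices above $m$ has mean $tT(m)$ and variance at most $tp_mT(m)$. It is independent of the event $\{I_1>m\}$. Chebyshev's inequality gives

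$$\mathbb P\Big\{w_1^t\le\frac2{tmD(m)}\Big\}\ge(1-t)^m\Big\{1-\frac4{tmD(m)}\Big\}.\tag{B.1}$$

Take $m=\lceil A/t\rceil$. If $\Theta=0$, then $mp_m/2\le T(m/2)-T(m)=o\{T(m)\}$, so $D(m)\to\infty$. The right side of (B.1) tends to $e^{-A}$, and $A>0$ is arbitrary.

(c) Fix $A>0$. By the assumption and Lemma 3, there is $B>A$ such that $T(B/t)\le T(A/t)/2$ for large $n$. This implies $tT(A/t)\le2Bp(A/t)$. For $L>A$, the retained mass with indices above $\lceil L/t\rceil$ therefore has mean at most

$$tT(L/t)\le2B\,p(A/t)\,\frac{T(L/t)}{T(A/t)}.$$

The last ratio tends to zero as $n\to\infty$ and then $L\to\infty$. On $\{tI_1\le A\}$ we have $p_{I_1}\ge p(A/t)$. Choosing $A$, then $L$, then $m$ large, we obtain for every $\eta>0$

$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb P\Big\{\sum_{i>m}p_{I_i}/p_{I_1}>\eta\Big\}=0.$$

Together with (a), this shows that $\rho(\Lambda)$ is summable and that the ratios converge in law in $\ell^1$. Normalizing gives (c). □

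### Appendix C. Proofs of main results

#### Proof of Theorem 1

Let $\lambda$ be Lebesgue measure on $[0,1]$. For a signed measure $\nu$ on $[0,1]$, let $\|\nu\|$ be the supremum of $|\nu(g)|$ over all 1-Lipschitz $g$ with $|g|\le1$. Let $\mathcal C$ be the set of weak cluster points of $M_t$ as $t\to0$; it is closed. Steps 1–3 identify $\mathcal C$ and do not use (A2).

*Step 1: producing cluster points.* Fix $w\in\mathcal W_r$ and $v_1,\dots,v_r\in[0,1]$. Let $c=0$; in case (iii), allow any $c\in[0,1)$. We show that almost surely

$$Q:=c\lambda+(1-c)\sum_iw_i\delta_{v_i}\in\mathcal C.$$

Put $b=c/(1-c)$ and fix $0<\eta<w_r/2$. Let $\mathcal J$ be the family of sets $J=\{j_1<\dots<j_r\}$ with $\max_i|w_i(J)-w_i|<\eta$. Every weight in such a set is at least $w_rp_J/2$. So for each $x>0$ only finitely many $J\in\mathcal J$ have $p_J\ge x$.

We choose levels $t_J$, with $t_Jh(p_J)$ bounded away from $0$ and $\infty$, such that the measure

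$$Y_J=p_J^{-1}\sum_{j\notin J,\ U_j<t_J}p_j\delta_{U_j/t_J}$$

satisfies

$$\mathbb P\{\|Y_J-b\lambda\|\le\eta\}\ge1/2\tag{C.1}$$

for all but finitely many $J$.

If $c=0$, take $t_J=\eta/\{2h(p_J)\}$. Then (C.1) follows from the first bound of Lemma 1.

If $c>0$, let $k$ be the least integer with $2^{-k}<p_{j_r}$, and take $t_J=bp_J/d(2^{-k})$. This has the required order, because $\kappa_k\to1$ and $2^{-k}$ is comparable to $p_J$. The probability that some weight above $2^{-k}$ contributes to $Y_J$ is at most $t_Jh_k(1-\kappa_k)$, which tends to zero. The contribution of the other weights to $Y_J[0,v)$ has mean $bv$ and variance at most $C\zeta_k$. By (A.1) this variance tends to zero. Hence $Y_J\to b\lambda$ in probability as $p_J\to0$, and (C.1) holds.

Discard the finitely many $J$ for which $t_J\ge1$ or (C.1) fails. Define

$$A_J=\{U_{j_i}<t_J\text{ and }|U_{j_i}/t_J-v_i|<\eta\text{ for all }i\}\cap\{\|Y_J-b\lambda\|\le\eta\}.$$

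By independence,

$$\mathbb P(A_J)\ge\tfrac12(\eta t_J)^r,\qquad\mathbb P(A_J\cap A_{J'})\le t_J^r\,t_{J'}^{|J'\setminus J|}.$$

If $J'$ meets $J$, then $t_{J'}\le Ct_J$, and every weight in $J'$ is at least $(w_r/2)^2p_J$. There are at most $Ch(p_J)\le C/t_J$ such weights. Therefore

$$\sum_{J':\,J'\cap J\ne\emptyset}\mathbb P(A_J\cap A_{J'})\le Ct_J^r.$$

For a finite subfamily of $\mathcal J$, put $Z=\sum\mathbb 1_{A_J}$ and $s=\sum t_J^r$. We have shown that $\mathrm EZ\ge\eta^rs/2$ and $\mathrm EZ^2\le s^2+Cs$. Since $w\in\mathcal W_r$, the sum $s$ can be made arbitrarily large. By the Paley–Zygmund inequality, infinitely many $A_J$ occur with positive probability.

On $A_J$ we have $\|M_{t_J}-Q\|\le C_r\eta$, where $C_r$ depends only on $r$. So the event $\{\liminf_{t\to0}\|M_t-Q\|\le C_r\eta\}$ has positive probability. It is a tail event, because $M_t$ does not involve $U_1,\dots,U_n$ once $t$ is below their minimum. Its probability is therefore one. Letting $\eta\to0$ proves the claim.

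Now apply the claim to a countable dense set of targets. Since $\mathcal C$ is closed, almost surely it contains all these $Q$ at once.

*Step 2: infinite rank.* If $R=\infty$, then for every $r$ Proposition 1(c) gives $w\in\mathcal W_r$ with $w_1\le2/r$. As $r$ and the $v_i$ vary, the measures $\sum_iw_i\delta_{v_i}$ are weakly dense. Hence $\mathcal C$ contains every probability measure on $[0,1]$.

*Step 3: no other cluster points when $R<\infty$.* For $|J|=r$, the variable $U_J=\max_{j\in J}U_j$ has density $rt^{r-1}$ and is independent of $S^J$. For $L\ge1$, Lemma 1 gives

$$\mathbb P\{S^J(U_J)\le Lp_J\}\le C\int_0^\infty t^{r-1}e^{-th(Lp_J)/2}dt\le CL^rh(p_J)^{-r}.$$

Cover each $\Delta_r\setminus\mathcal W_r$ by countably many relatively open sets $V$ with $\Sigma_r(V)<\infty$. By the Borel–Cantelli lemma, the following holds almost surely for all these $V$ and all integers $L$:

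$$\text{only finitely many }J\text{ satisfy }w(J)\in V\text{ and }S^J(U_J)\le Lp_J.\tag{C.2}$$

We work on the event where (C.2) holds and where Lemma 2 holds with $q=R+1$ for every rational $\delta\in(0,1)$.

Suppose that $t_n\to0$ and $M_{t_n}\to Q$. Along a subsequence, the $R+1$ largest masses of $M_{t_n}$ converge to $m_1\ge\dots\ge m_{R+1}$, and their positions converge to $v_1,\dots,v_{R+1}$. Let $r$ be the number of positive $m_i$, and let $J_n$ index the $r$ largest atoms of $M_{t_n}$.

Suppose that $r\ge1$. Then $S^{J_n}(U_{J_n})\le S(t_n)\le Lp_{J_n}$ for some $L$ and all large $n$. Since $t_n\to0$, there are infinitely many distinct sets $J_n$. Also, $w(J_n)$ converges to $(m_1,\dots,m_r)/\sum_im_i$. By (C.2) this limit belongs to $\mathcal W_r$. Proposition 1(c) gives $r\le R$. In every case, then, $m_{r+1}=0$.

Let $M_n'$ be $M_{t_n}$ with its $r$ largest atoms removed, so that $M_n'\to Q':=Q-\sum_{i\le r}m_i\delta_{v_i}$. Define $k=k_n$ by $2^{-k-1}<S(t_n)\le2^{-k}$. Take a rational $\delta$, small enough that $\varepsilon=\delta/(2q)<m_r/2$ if $r\ge1$. For large $n$, the atoms of $M_n'$ come from exactly those $j$ with $U_j<t_n$ and $p_j\le\varepsilon2^{-k}$. Lemma 2(a) gives

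$$\sup_{0\le v\le1}|M_n'[0,v)-c_nv|\le4\delta,\qquad c_n=\frac{t_n\,d(\varepsilon2^{-k})}{S(t_n)}.$$

Since $\delta$ can be arbitrarily small, $Q'=c\lambda$ with $c=1-\sum_im_i$. If $\kappa=0$, Lemma 2(b) gives $c_n\le2\delta$, and so $c=0$.

Together with Step 1, this shows that $\mathcal C$ is the set described in the theorem, with $[0,1]$ and $\lambda$ in place of $E_\gamma$ and $H_\gamma$.

*Step 4: returning to the original scale.* With $t=\bar G_0(u)$, the map $\psi_u(v)=\{q_0(tv)-u\}/a(u)$ is the upper quantile function of $P_0^u$. By (A2) it converges on $(0,1)$ to $\psi(v)=(v^{-\gamma}-1)/\gamma$, read as $-\log v$ if $\gamma=0$. These maps are monotone and nonnegative. If $\gamma<0$, we also have $\psi_u(0+)=(x^*-u)/a(u)\to-1/\gamma$ (de Haan and Ferreira 2006, Theorem 1.2.5). So the convergence is uniform when the maps are viewed as taking values in the compact space $[0,\infty]$.

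The map $\psi$ is a homeomorphism from $[0,1]$ onto the closure of $E_\gamma$ in $[0,\infty]$, and it sends $\lambda$ to $H_\gamma$. Since $t$ takes every value in $(0,1)$, the set $\mathcal L(P)$ consists of those images under $\psi$ of members of $\mathcal C$ that give no mass to $\infty$. This proves the theorem. □

#### Proof of Corollary 1

Keep the definition of $S$ in (2.1), so that $\bar G=p_0\bar G_0+S\circ\bar G_0$. A law in a max-domain of attraction has no atom at its right endpoint, and its tail satisfies $\bar F(x-)/\bar F(x)\to1$ there (Leadbetter et al. 1983, Theorem 1.7.13).

Suppose that $p_0>0$. If $P_0$ has an atom at $x^*$, then neither $P_0$ nor $P$ is in a domain of attraction. Otherwise $\bar G_0(x)\to0$ as $x\uparrow x^*$. For $J=\{1,\dots,n\}$, the process $S^J(t)/t$ is a nonnegative martingale as $t$ decreases. Hence

$$\mathbb P\Big\{\sup_tS^J(t)/t>\eta\Big\}\le\eta^{-1}\sum_{j>n}p_j.$$

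Since $S=S^J$ near zero, $S(t)/t\to0$ almost surely. Thus $\bar G\sim p_0\bar G_0$, and the two laws lie in the same domains of attraction.

Suppose that $p_0=0$. If there are only finitely many positive weights, or if $P_0$ has an atom at $x^*$, then $P$ has an atom at its right endpoint.

In the remaining case, apply Step 1 with $r=1$ and $c=0$. With positive probability, $S(U_j)\le\eta p_j$ for infinitely many $j$. Along such indices $U_j\to0$, so up to a null set this is a tail event, and it has probability one. Along these indices $\xi_j\to x^*$ from below, and

$$\bar G(\xi_j)\le S(U_j)\le\eta p_j\le\eta\,\bar G(\xi_j-).$$

As $\eta$ is arbitrary, $\limsup_{x\uparrow x^*}\bar G(x-)/\bar G(x)=\infty$. This excludes every domain of attraction and proves (3.1).

When $x^*=\infty$, it follows that $\bar G(x/2)/\bar G(x)$ and $\bar G(x-1)/\bar G(x)$ are unbounded. The first excludes O-regular variation and the second excludes a long tail. □

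#### Proof of Corollary 2

Given the weights, $K_n/\mathrm EK_n\to1$ almost surely (Karlin 1967; Gnedin et al. 2007). Also $h(1/n)/2\le\mathrm EK_n\le h(1/n)$. If $R<\infty$, Proposition 1(a) therefore gives $\log K_n/\log n\to\kappa\in\{0,1\}$.

Now let $R=\infty$. The set of attainable $F$ is weakly closed and invariant under increasing affine maps. So we may assume that $F$ has finite support $x_1<\dots<x_m$ in the interior of $E_\gamma$. For $L>-\log F(x_1)$, let $Q$ be the law with tail $\min\{1,-L^{-1}\log F(x)\}$.

By Theorem 1 there are thresholds $u_l\uparrow x^*$ with $P^{u_l}\to Q$. Put $n_l=\lceil L/\bar G(u_l)\rceil$. At every continuity point $x>0$ of $F$,

$$G^{n_l}\{u_l+a(u_l)x\}\to\max\{e^{-L},F(x)\}.$$

For $x\le0$ the upper limit is at most $e^{-L}$. Let $L\to\infty$ and take a diagonal sequence. □

#### Proof of Corollary 3

Let $U_j$ be the tail function of $\|\xi_1\|$ evaluated at $\|\xi_j\|$. Repeat Step 1 with $c=0$ and with targets $v_i$ in the support of $\Psi$. In $A_J$, replace the condition $|U_{j_i}/t_J-v_i|<\eta$ by the condition that $\xi_{j_i}/\|\xi_{j_i}\|$ lies within distance less than $\eta$ of $v_i$.

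Given $U_{j_i}<t_J$, this condition has probability bounded away from zero for small $t_J$, by the portmanteau theorem. The two moment bounds and the zero–one argument are unchanged. The density argument of Step 2 completes the proof. □

#### Proof of Theorem 2

By Proposition 2 it suffices to find the limits in law of $w^t$.

*Every limit has the stated form.* Suppose that $w^t\to W$ in law. Let $\tau_n$ be uniform on $[n,2n]$ and independent of everything else, and put $t_n=e^{-\tau_n}$. Then $w^{t_n}\to W$ in law as well. By Lemma 3, along a subsequence $(\Lambda_{t_n},\Theta_{t_n})$ converges in law to some $(\Lambda,\Theta)$.

Shifting both profiles by $s$ amounts to replacing $\tau_n$ by $\tau_n+s$. This changes their law by at most $|s|/n$ in total variation. Shifts are continuous, so $(\Lambda,\Theta)$ is jointly stationary.

By Poincaré recurrence, almost surely either $\Theta=0$ or $\Theta(a,\infty)=\infty$ for every $a$. Both events are shift invariant, so $\Lambda$ remains stationary when conditioned on the second.

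The pair $(t,\Lambda_t)$ determines the weights. We may therefore apply Skorokhod's representation to $(t_n,\Lambda_{t_n},\Theta_{t_n})$ and use Proposition 3 conditionally. On the first event the weights converge to zero, which gives the limit $H_\gamma$. On the second, $\Lambda$ is summable and the weights converge in law to $W(\Lambda)$.

*Every stated form is a limit.* Mixtures are obtained by choosing the weights at random from several constructions. The event that $\Lambda$ is finite is shift invariant. So three cases suffice.

First, take $p_j\propto1/\{j\log^2(j+1)\}$. Then $T$ is slowly varying, so $\Theta_t\to0$. Proposition 3(b), applied along subsequences, gives the limit $H_\gamma$.

Second, let $\Lambda$ be stationary, summable and finite, and take $(p_j)=W(\Lambda)$. Thinning the points $\Gamma_i$ with retention probability $t$ leaves points $\Gamma_i'/t$, where $(\Gamma_i')$ is a unit Poisson process. By stationarity, $w^t$ has the law of $W(\Lambda)$ for every $t$.

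Third, let $\Lambda$ be stationary and almost surely not finite. By recurrence, $\Lambda(\log j,\log(j+1))=\infty$ for infinitely many $j$. Take these $j$ as right endpoints of a partition of $\mathbb N$ into finite blocks. Within each block set

$$p_{j+1}/p_j=\exp\{-\Lambda(\log j,\log(j+1))\}.$$

If a block ends at $j$, give the next block total mass $p_j/(2j)$. Block masses then decrease at least geometrically, so $T(j)\le p_j/j$ at every block end. After normalization the weights satisfy (A1).

The mass beyond the block containing $I_1$ is at most $p_{I_1}/I_1$. So, up to an error that tends to zero in $\ell^1$ in probability, $w^t$ is the normalization of the sequence with first term $1$ and further terms $\exp\{-\Lambda(\log I_1,\log I_i)\}$. By stationarity, replacing each $I_i$ by $tI_i$ does not change the law of this sequence.

Couple the indices so that $tI_i\to\Gamma_i$. By Lemma 3 the $i$th term then converges almost surely to $\rho_i$. By recurrence, $\Lambda$ is infinite on some bounded interval strictly to the right of $\log\Gamma_1$. Hence there is a finite random $m$ such that all terms with $i>m$ vanish for small $t$. It follows that $w^t\to W(\Lambda)$ in law. □

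#### Proof of Theorem 3

Recall that $D(y)=T(y)/\{yp(y)\}$. Condition (ii) says that $\{D(n)\}$ is tight.

*Sufficiency.* For $y\ge1$ we have $D(y)\le1+2D(\lceil y\rceil)$, so $\{D(y):y\ge1\}$ is tight. Moreover,

$$\Theta_t(a,b)=\int_a^b\frac{ds}{D(e^s/t)}.$$

If this is less than $(b-a)/(2K)$, then $D(e^s/t)>K$ on at least half of $[a,b]$. For $t\le e^a$, Markov's inequality gives

$$\mathbb P\{\Theta_t(a,b)<(b-a)/(2K)\}\le2\sup_{y\ge1}\mathbb P\{D(y)>K\}.$$

Let $t\to0$, then $b\to\infty$, then $K\to\infty$. In every subsequential limit in law of $(\Lambda_t,\Theta_t)$, the second component almost surely satisfies $\Theta(a,\infty)=\infty$ for all $a$. By (i), the first component has the law of $\Lambda$. Skorokhod's representation and Proposition 3(c) give $w^t\to W(\Lambda)$ in law, and Proposition 2 applies.

*Necessity.* Suppose that $P^u\to Q_\Lambda$ in law, so that $w^t\to W(\Lambda)$ in law. Apply (B.1) conditionally on the weights, with $t=1/n$ and $m=n\ge2$. For $K\ge8$ it gives

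$$\mathbb P\{D(n)>K\}\le8\,\mathbb P\{w_1^{1/n}\le2/K\}.$$

Since $W_1(\Lambda)>0$ almost surely, (ii) follows.

Let $\Lambda'$ be any subsequential limit in law of $\Lambda_t$. By Proposition 3(a), the ratios $(w_i^t/w_1^t)$ converge in law to $\rho(\Lambda')$ along that subsequence. They also converge in law to $\rho(\Lambda)$. By Lemma 4, $\Lambda'$ has the law of $\Lambda$. Compactness gives (i).

Finally, the ranked atom sizes of $Q_\Lambda$ determine $\rho(\Lambda)$, so Lemma 4 gives the uniqueness statement. The profile $(b-a)/\sigma$ is non-random and continuous. By monotonicity, convergence to it in law is equivalent to the stated convergence of $p_{\lceil ny\rceil}/p_n$ in probability. □
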